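\documentclass[pra,notitlepage]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{thm}[defin]{Theorem}
\newtheorem{prop}[defin]{Proposition}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{cor}[defin]{Corollary}
\newtheorem{rem}[defin]{Remark}
\newtheorem{ex}[defin]{Example}

\def\hil{{\mathcal H}}
\def\bC{\mathbb{C}}
\def\bR{\mathbb{R}}
\def\meas{\mathrm{meas}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\diad}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Error exponents of compatible tests and of relayed quantum state discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum Chernoff and Hoeffding exponents are given by the Petz-type R\'enyi divergences, and they are attained by tests designed separately for each number of copies. For two invertible states of a finite-dimensional system, we determine what can be attained when the tests on $n$ and on $n+1$ copies are jointly measurable for every $n$. The optimal exponents are then given exactly by the regularized measured R\'enyi $\alpha$-divergences with $\alpha\in(0,1)$. Hence, unless the states commute, an observer who announces a guess after each copy cannot attain the quantum Chernoff bound, even with unlimited quantum memory. We then consider a relay that receives the copies one by one and reports to a receiver over a noisy classical channel. We find a single-letter formula for the optimal error exponent, in terms of the R\'enyi $(\alpha,z)$-divergences, for every erasure channel, and for every classical channel whose own Chernoff exponent is finite and at least as large as both relative entropies of the states. For non-commuting states, relaying over any classical-quantum channel with finite Chernoff exponent falls strictly short of the quantum Chernoff bound. In particular, the classical theorem that two identical binary-input hops have the same exponent as one hop fails for every binary-input channel with invertible non-commuting outputs.
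\end{abstract}

\maketitle

\section{Introduction}

In the discrimination of two probability distributions, one family of R\'enyi divergences describes the whole trade-off between the error exponents. For two quantum states $\rho$ and $\sigma$, two families are needed. The direct exponents are given by the Petz-type divergences with $\alpha\in(0,1)$ \cite{Aud,NSz,Hayashi07,Nagaoka}, and the strong converse exponent by the sandwiched divergences with $\alpha>1$ \cite{MO}. The latter coincide with the regularized measured R\'enyi divergences $\overline D_\alpha^{\meas}$, and can therefore be understood as the classical divergences of the best available data. The former are strictly larger than $\overline D_\alpha^{\meas}$ for non-commuting states.

Mosonyi and Hiai \cite{MH} asked whether $\overline D_\alpha^{\meas}$ can be recovered from two-outcome measurements (tests) for $\alpha\in(0,1)$, as it can for $\alpha>1$. They found that it cannot: the limit of the test-measured divergences per copy is a function of the Petz-type divergences. This leaves the question of what $\overline D_\alpha^{\meas}$ with $\alpha\in(0,1)$ says about tests. Our first result is that it describes exactly the sequences of tests that can be performed together.

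Call a sequence of tests $T_n$ on $n$ copies \emph{compatible} if $T_n\otimes I$ and $T_{n+1}$ are jointly measurable for every $n$. Classically this is no restriction. In the quantum case it holds whenever the tests describe the successive guesses of one observer. We prove in Theorem \ref{thm:compatible} that, for invertible states in finite dimension, the optimal type I exponent of compatible sequences with type II exponent $r>0$ is
\begin{align}\label{intro1}
\sup_{\alpha\in(0,1)}\frac{\alpha-1}{\alpha}\Big[r-\overline D_\alpha^{\meas}(\rho\|\sigma)\Big].
\end{align}
Thus the whole advantage of the Petz-type exponents comes from using incompatible measurements for different numbers of copies.

This has consequences when the result of a test must be communicated. Suppose that a relay receives one copy per time step and, in the same step, sends one letter over a noisy channel. After $n$ steps the receiver guesses the state. Let $C$ be the Chernoff divergence of the states, and $\lambda$ the error exponent for sending a known bit over the channel. The classical version of this problem was posed in \cite{HPS,JogLoh} and solved for binary inputs by Ling and Scarlett \cite{LS1,LS2}. In particular, the obvious upper bound $\min\{C,\lambda\}$ is attained for two binary symmetric channels, and for two identical binary-input channels. A quantum relay faces a conflict that is absent classically: it has to start reporting early, and reporting disturbs the copies.

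In Theorem \ref{thm:erasure} we determine the optimal exponent for every erasure channel. We also show that it is an upper bound for every classical-quantum channel with the same $\lambda$. In Theorem \ref{thm:dmc} we show that for every classical channel with $\max\{D(\rho\|\sigma),D(\sigma\|\rho)\}\le\lambda<+\infty$, the optimal exponent is
\begin{align}\label{intro2}
\max_{\max\{\alpha,1-\alpha\}\le z\le1}\ \min\Big\{-\log\Tr\big(\rho^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}\big)^z,\ (1-z)\lambda\Big\}.
\end{align}
For non-commuting states these exponents are strictly smaller than $C$, however large $\lambda$ is. For other channels we only obtain bounds.

The closest earlier result to \eqref{intro1} is due to Hayashi \cite{Hayashi09}, who determined the exponents of adaptive measurements that keep no quantum system from one copy to the next. Applied to longer and longer blocks, his theorem also gives \eqref{intro1}. What is new here is the converse for tests that may act collectively on all the copies. Other operational meanings of the sandwiched divergences with $\alpha<1$, or of their reversed versions, are known from strong converse problems \cite{LiYao} and from composite testing \cite{HayashiFang}. Sequential tests and tests with an inconclusive outcome were studied in \cite{MV,LTT,JiRegula}; there, only one decision is made in each run. Our converses use tensor products of non-Hermitian operators of trace one in place of the tilted distributions of the classical theory. Our relays carry one qubit from block to block, and decide from the classical record when to measure it. For pure states, the use of a single qubit to accumulate evidence goes back to \cite{BCZ}.

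Section \ref{sec:prelim} collects the known results that we use, and Section \ref{sec:def} defines the problems. Compatible tests are treated in Section \ref{sec:compatible}, erasure channels in Section \ref{sec:erasure}, and general classical channels in Section \ref{sec:dmc}. Appendix \ref{sec:qubit} contains the matrix construction used by the relays.

\section{Preliminaries}
\label{sec:prelim}

Throughout the paper, $\rho\ne\sigma$ are invertible density operators on a Hilbert space $\hil$ of dimension $d<+\infty$. We write $\rho_n:=\rho^{\otimes n}$ and $\rho_n(X):=\Tr\rho_nX$, and similarly for $\sigma$. For a number $\alpha$ we put $\bar\alpha:=1-\alpha$. The operator norm is $\|\cdot\|$, and the Schatten norms are $\|\cdot\|_p$. Powers of positive semi-definite (PSD) operators are taken on their supports.

A test is an operator $0\le T\le I$, and it stands for the guess $\rho$. For PSD operators $A,B$, let
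\begin{align*}
\chi(A\|B):=\min_{0\le T\le I}\{\Tr A(I-T)+\Tr BT\}.
\end{align*}
This function is increasing in both arguments, and it is positively homogeneous and superadditive in the pair $(A,B)$. It is unchanged when $A$ and $B$ are tensored with the same state. For non-negative functions on a finite set it equals $\sum_y\min\{A(y),B(y)\}$.

We use the trace functionals of the R\'enyi $(\alpha,z)$-divergences \cite{AD},
\begin{align*}
Q_{\alpha,z}(A\|B):=\Tr\big(A^{\frac{\alpha}{2z}}B^{\frac{\bar\alpha}{z}}A^{\frac{\alpha}{2z}}\big)^z,
\qquad
(\alpha,z)\in\triangle:=\{(\alpha,z):\ \max\{\alpha,\bar\alpha\}\le z\le1\}.
\end{align*}
They are additive under direct sums and multiplicative under tensor products. For $\alpha\in(0,1)$,
\begin{align}\label{ALT}
\chi(A\|B)\le Q_{\alpha,1}(A\|B)\le Q_{\alpha,z}(A\|B).
\end{align}
The first inequality is from \cite{Aud}. The second holds since $Q_{\alpha,z}$ is decreasing in $z$ by the Araki--Lieb--Thirring inequality, and it is strict if $z<1$ and $AB\ne BA$ \cite{Hiai94}. Put
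\begin{align*}
\phi(\alpha,z):=-\log Q_{\alpha,z}(\rho\|\sigma),\qquad
\phi^{\meas}(\alpha):=\phi(\alpha,\max\{\alpha,\bar\alpha\}).
\end{align*}
These functions are continuous, and they vanish at $\alpha=0$ and $\alpha=1$.

The upper edge of the triangle $\triangle$ gives the Petz-type divergences, and its two lower edges give the regularized measured ones. More precisely, let $D_\alpha^{\meas}$ be the supremum over all measurements of the classical R\'enyi divergence of the outcome distributions; projective measurements suffice here \cite{BFT}. By \cite{HT} (see also \cite[Sec.~III A]{MH}),
\begin{align}\label{regularized}
\overline D_\alpha^{\meas}(\rho\|\sigma):=\lim_{n\to+\infty}\frac1nD_\alpha^{\meas}(\rho_n\|\sigma_n)=\frac{\phi^{\meas}(\alpha)}{1-\alpha},\qquad\alpha\in(0,1).
\end{align}
This is at most the relative entropy $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. Using this also with the states exchanged, we get
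\begin{align}\label{relentr}
\phi^{\meas}(\alpha)\le\min\{\bar\alpha D(\rho\|\sigma),\,\alpha D(\sigma\|\rho)\}.
\end{align}

The Chernoff divergence of two states is $C(A\|B):=-\log\min_{\alpha\in[0,1]}\Tr A^\alpha B^{\bar\alpha}$. For $r>0$ we put
\begin{align*}
C&:=C(\rho\|\sigma)=\max_{\alpha\in[0,1]}\phi(\alpha,1),&
H_r&:=\sup_{\alpha\in(0,1)}\frac{\phi(\alpha,1)-\bar\alpha r}{\alpha},\\
C^{\meas}&:=\max_{\alpha\in[0,1]}\phi^{\meas}(\alpha),&
H_r^{\meas}&:=\sup_{\alpha\in(0,1)}\frac{\phi^{\meas}(\alpha)-\bar\alpha r}{\alpha}.
\end{align*}
For unrestricted sequences of tests, $C$ is the optimal exponent of the sum of the two errors \cite{Aud,NSz}. Likewise, $H_r$ is the optimal type I exponent at type II exponent $r$ \cite{Hayashi07,Nagaoka}, and it is positive for $r<D(\rho\|\sigma)$. By \eqref{regularized}, $H_r^{\meas}$ is the quantity in \eqref{intro1}.

\begin{lemma}\label{lemma:blocks}
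Let $\beta\in[0,1]$ and $\eta>0$. There are a constant $K$, a block length $l$ and a projective measurement on $\hil^{\otimes l}$ with the following property. For all $n\ge0$ and $p,q\ge0$, some projection $T_n$, which is a function of the outcomes of this measurement on the first $\lfloor n/l\rfloor$ blocks, satisfies
\begin{align*}
p\,\rho_n(I-T_n)+q\,\sigma_n(T_n)\le Kp^\beta q^{\bar\beta}e^{-n(\phi^{\meas}(\beta)-\eta)}.
\end{align*}
\end{lemma}
\begin{proof}
For $\beta\in\{0,1\}$ take $T_n=0$ or $T_n=I$. Otherwise, \eqref{regularized} gives a projective measurement on some $\hil^{\otimes l}$ whose outcome distributions satisfy $\sum_yP_0(y)^\beta P_1(y)^{\bar\beta}\le e^{-l(\phi^{\meas}(\beta)-\eta)}$. Use the likelihood ratio test with weights $p,q$, together with $\min\{x,y\}\le x^\beta y^{\bar\beta}$.
\end{proof}

\section{Compatible tests and relays}

\subsection{Definitions}
\label{sec:def}

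\begin{defin}\label{def:compatible}
A sequence of tests $T_n$ on $\hil^{\otimes n}$ is \emph{compatible} if for every $n$ there are PSD operators $M_{00},M_{01},M_{10},M_{11}$ on $\hil^{\otimes(n+1)}$ with sum $I$ such that
\begin{align*}
T_n\otimes I=M_{00}+M_{01},\qquad T_{n+1}=M_{00}+M_{10}.
\end{align*}
\end{defin}

A \emph{sequential protocol} receives the copies one at a time. At time $t=0,1,\ldots$ it has received $t$ copies, and it applies a quantum instrument to everything it holds. The instrument may depend on the earlier outcomes, and there is no bound on the size of the quantum memory. An event determined by the outcomes up to time $t$ is described by a test on $\hil^{\otimes t}$. In particular, if $x_t$ is the outcome at time $t$, then the operators of the histories satisfy
\begin{align}\label{causal}
\sum_{x_{t+1}}M_{x_0\ldots x_tx_{t+1}}=M_{x_0\ldots x_t}\otimes I.
\end{align}
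An \emph{online test} is a sequential protocol that announces a guess $g_t\in\{0,1\}$ at every time, where $0$ stands for $\rho$ and $1$ for $\sigma$. The tests of the events $\{g_t=0\}$ form a compatible sequence.

A \emph{classical-quantum channel} $W$ assigns a state $W_x$ on a finite-dimensional space to each letter $x$ of a finite alphabet. It is \emph{classical} if these states commute, and we then regard them as probability distributions. We put
\begin{align*}
\lambda(W):=\max_{x,x'}C(W_x\|W_{x'}),
\end{align*}
and we always assume that $0<\lambda(W)<+\infty$. An erasure channel with at least two input letters and erasure probability $e^{-\lambda}$ has $\lambda(W)=\lambda$.

\begin{defin}
A \emph{relay} is a sequential protocol that produces an input letter $x_t$ of $W$ at each time $t=1,\ldots,n$. The receiver obtains $W_{x_1}\otimes\cdots\otimes W_{x_n}$ and performs a test on it. We denote by $\varepsilon_n(W)$ the infimum of the sum of the receiver's two error probabilities over all relays and all tests.
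\end{defin}

To describe the decay of $\varepsilon_n(W)$, let $\Sigma$ consist of the two lower edges of $\triangle$ and the two points $(0,0)$ and $(1,0)$. Define $f_\lambda$ on $\Sigma$ by
\begin{align*}
f_\lambda(\beta,\max\{\beta,\bar\beta\}):=\phi^{\meas}(\beta),\qquad f_\lambda(0,0):=f_\lambda(1,0):=\lambda.
\end{align*}
Let $G_\lambda$ be its concave envelope,
\begin{align}\label{envelope}
G_\lambda(\alpha,z):=\max\Big\{\sum_iw_if_\lambda(\alpha_i,z_i):\ (\alpha,z)=\sum_iw_i(\alpha_i,z_i),\ (\alpha_i,z_i)\in\Sigma\Big\},
\end{align}
where $(w_i)$ runs over finite probability distributions. The convex hull of the graph of $f_\lambda$ is compact, so the maximum exists and $G_\lambda$ is upper semi-continuous. Finally, let
\begin{align}\label{R def}
R(\lambda):=\max_{(\alpha,z)\in\triangle}\min\{\lambda,\ \phi(\alpha,z),\ G_\lambda(\alpha,z)\}.
\end{align}
Only a single copy of $\rho$ and $\sigma$ enters this expression.

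\subsection{Analysis of compatible tests}
\label{sec:compatible}

For an operator $Z$ on $\hil^{\otimes m}$, let
\begin{align*}
N_0(Z):=\big\|\rho_m^{-1/2}Z\sigma_m^{-1/2}\big\|^2,\qquad
N_1(Z):=\big\|\rho_m^{-1/2}Z\big\|_2^2,\qquad
N_2(Z):=\big\|Z\sigma_m^{-1/2}\big\|_2^2.
\end{align*}
All three quantities are multiplicative under tensor products.

\begin{lemma}\label{lemma:CS}
Let $Y,F$ be operators on $\hil^{\otimes k}$, let $Z$ be an operator on $\hil^{\otimes l}$, and let $0\le M\le F\otimes I$. Then
\begin{align}\label{CS mixed}
|\Tr M(Y\otimes Z)|^2\le N_0(Y)\min\big\{N_1(Z)\rho_{k+l}(M)\sigma_k(F),\ N_2(Z)\rho_k(F)\sigma_{k+l}(M)\big\}.
\end{align}
In particular, for every test $M$ on $\hil^{\otimes l}$,
\begin{align}\label{CS}
|\Tr MZ|^2\le\min\big\{N_0(Z)\rho_l(M)\sigma_l(M),\ N_1(Z)\rho_l(M),\ N_2(Z)\sigma_l(M)\big\}.
\end{align}
\end{lemma}
\begin{proof}
Write $Y\otimes Z=\rho_{k+l}^{1/2}X$, where $X=(U\sigma_k^{1/2})\otimes(\rho_l^{-1/2}Z)$ and $\|U\|^2=N_0(Y)$. By the Cauchy--Schwarz inequality, the left side of \eqref{CS mixed} is at most $\rho_{k+l}(M)\Tr XMX^*$. Moreover,
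\begin{align*}
\Tr XMX^*\le\Tr X(F\otimes I)X^*\le N_0(Y)\sigma_k(F)N_1(Z).
\end{align*}
This is the first bound, and the second follows by taking adjoints and exchanging the states. The bounds in \eqref{CS} are the cases where one of the two tensor factors is trivial.
\end{proof}

We call $Z$ a \emph{witness} for $u=(u_0,u_1,u_2)\in\bR^3$ if it acts on some $\hil^{\otimes m}$, $\Tr Z=1$, and $N_i(Z)\le e^{mu_i}$ for $i=0,1,2$. Tensor powers of $Z$ are witnesses for the same $u$. Hence finitely many witnesses can always be taken on a common, arbitrarily large number of copies. Let $\Gamma$ be the closure of the set of points that have a witness. Taking tensor products shows that $\Gamma$ is convex.

\begin{lemma}\label{lemma:support}
Let $\mu_1,\mu_2,\nu\ge0$ and $w:=\mu_1+\mu_2+2\nu>0$. Put $\alpha:=(\mu_1+\nu)/w$ and $z:=1-\nu/w$. Then $(\alpha,z)\in\triangle$, and
\begin{align*}
\inf_{u\in\Gamma}\{\nu u_0+\mu_1u_1+\mu_2u_2\}\le w\,\phi(\alpha,z).
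\end{align*}
\end{lemma}
\begin{proof}
We may assume that $w=1$. Then $z-\alpha=\mu_2$ and $z-\bar\alpha=\mu_1$, so $(\alpha,z)\in\triangle$. We have $e^{-m\phi(\alpha,z)}=\|\rho_m^{\alpha/2z}\sigma_m^{\bar\alpha/2z}\|_{2z}^{2z}$ with $1\le2z\le2$. Each of $\rho_m,\sigma_m$ has at most $(m+1)^d$ distinct eigenvalues. By the triangle inequality, there are eigenvalues $r$ of $\rho_m$ and $s$ of $\sigma_m$, with spectral projections $P$ and $P'$, such that
\begin{align*}
e^{-m\phi(\alpha,z)}\le(m+1)^{4d}r^\alpha s^{\bar\alpha}\|PP'\|_{2z}^{2z}.
\end{align*}
Let $PP'=\sum_i\theta_i\diad{a_i}{b_i}$ be a singular value decomposition, with $\theta_1\ge\theta_2\ge\cdots>0$. Then $Pa_i=a_i$, $P'b_i=b_i$ and $\inner{a_i}{b_i}=\theta_i$. Choose $k$ maximizing $k\theta_k^{2z}$. Since $\theta_i^{2z}\le k\theta_k^{2z}/i$ for all $i$,
\begin{align}\label{support proof}
e^{-m\phi(\alpha,z)}\le(m+1)^{4d}(1+m\log d)\,r^\alpha s^{\bar\alpha}k\theta_k^{2z}.
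\end{align}
The operator $Z:=\big(\sum_{i\le k}\theta_i\big)^{-1}\sum_{i\le k}\diad{a_i}{b_i}$ has trace one, and
\begin{align*}
N_0(Z)\le\frac1{rsk^2\theta_k^2},\qquad N_1(Z)\le\frac1{rk\theta_k^2},\qquad N_2(Z)\le\frac1{sk\theta_k^2}.
\end{align*}
Therefore $N_0(Z)^\nu N_1(Z)^{\mu_1}N_2(Z)^{\mu_2}\le(r^\alpha s^{\bar\alpha}k\theta_k^{2z})^{-1}$. The assertion follows from \eqref{support proof} as $m\to+\infty$.
\end{proof}

\begin{thm}\label{thm:compatible}
Let $(T_n)$ be a compatible sequence of tests, and let $a,b\in[0,+\infty)$ satisfy
\begin{align}\label{exponents}
\liminf_{n\to+\infty}-\frac1n\log\rho_n(I-T_n)\ge a,\qquad
\liminf_{n\to+\infty}-\frac1n\log\sigma_n(T_n)\ge b.
\end{align}
Then $\alpha a+\bar\alpha b\le\phi^{\meas}(\alpha)$ for some $\alpha\in[0,1]$. Conversely, if this inequality is strict for some $\alpha$, then \eqref{exponents} holds for an online test whose tests $T_n$ are commuting projections.

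Consequently, over compatible sequences, and equally over online tests, the supremum of the type I exponents at type II exponent $r>0$ is $H_r^{\meas}$. The supremum of the exponents of the sum of the two errors is $C^{\meas}$.
\end{thm}
\begin{proof}
The converse assertion is Lemma \ref{lemma:blocks} with $p=e^{na}$ and $q=e^{nb}$. The two formulas follow from the first two assertions, since $\phi^{\meas}(0)=\phi^{\meas}(1)=0$. (When $H_r^{\meas}=0$, take $T_n=0$.)

To prove the first assertion, suppose that $\alpha a+\bar\alpha b>\phi^{\meas}(\alpha)$ for every $\alpha\in[0,1]$. Then $a,b>0$. By compactness we may decrease them slightly, so that
\begin{align}\label{errors}
\rho_n(I-T_n)\le e^{-na},\qquad\sigma_n(T_n)\le e^{-nb}
\end{align}
for all large $n$.

There is a point $u\in\Gamma$ with $u_1<a$ and $u_0<a+b$. Indeed, otherwise the separation theorem gives $\mu_1,\nu\ge0$ with $\mu_1+2\nu=1$ such that $\nu u_0+\mu_1u_1\ge\nu(a+b)+\mu_1a$ on $\Gamma$. Lemma \ref{lemma:support} with $\mu_2=0$ then gives $\phi^{\meas}(\alpha)\ge\alpha a+\bar\alpha b$ for $\alpha=1-\nu$, contrary to our assumption. In the same way, there is $u'\in\Gamma$ with $u'_2<b$ and $u'_0<a+b$. Hence there are $\eta>0$ and operators $Z,Z'$ of trace one on some $\hil^{\otimes m}$ such that
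\begin{align*}
N_1(Z)\le e^{m(a-2\eta)},\qquad N_2(Z')\le e^{m(b-2\eta)},\qquad N_0(Z),\,N_0(Z')\le e^{m(a+b-2\eta)}.
\end{align*}

Fix $k$ so large that \eqref{errors} holds for $n\ge km$. Let $Z^{(j)}$ be the tensor product of the first $j$ terms of the sequence that consists of $k$ copies of $Z$ followed by copies of $Z'$. For an operator $X$ on $\hil^{\otimes n}$ define
\begin{align*}
\omega(X):=\Tr(X\otimes I)Z^{(j)},\qquad jm\ge n.
\end{align*}
Since all the factors have trace one, this does not depend on $j$, and $\omega(I)=1$. By \eqref{CS} and \eqref{errors},
\begin{align}\label{ends}
|1-\omega(T_{km})|\le e^{-km\eta},\qquad
|\omega(T_{jm})|^2\le N_2(Z)^ke^{(j-k)m(b-2\eta)-jmb}\xrightarrow[j\to+\infty]{}0.
\end{align}

Now we use compatibility. In the notation of Definition \ref{def:compatible}, $T_{n+1}-T_n\otimes I=M_{10}-M_{01}$. The operator $M_{10}$ is dominated by both $I-T_n\otimes I$ and $T_{n+1}$. The operator $M_{01}$ is dominated by both $I-T_{n+1}$ and $T_n\otimes I$. Thus, for $n\ge km$, each of them has probability at most $e^{-na}$ under $\rho$, and at most $e^{-nb}$ under $\sigma$. The first bound in \eqref{CS}, with $n<jm\le n+m$, gives
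\begin{align}\label{flip}
|\omega(T_{n+1})-\omega(T_n)|\le2e^{m(a+b)/2}e^{-n\eta}.
\end{align}
Combining \eqref{ends} and \eqref{flip}, we get
\begin{align*}
1\le e^{-km\eta}+2e^{m(a+b)/2}\sum_{n\ge km}e^{-n\eta},
\end{align*}
which is false for large $k$.
\end{proof}

\begin{cor}\label{cor:gap}
If $\rho\sigma\ne\sigma\rho$, then $C^{\meas}<C$, and $H_r^{\meas}<H_r$ for all $0<r<D(\rho\|\sigma)$. Hence no compatible sequence attains the quantum Chernoff bound, or the quantum Hoeffding bound at such an $r$.
\end{cor}
\begin{proof}
By the strict form of \eqref{ALT}, $\phi^{\meas}(\alpha)<\phi(\alpha,1)$ on $(0,1)$. Both functions vanish at the endpoints and $C>0$, so $C^{\meas}<C$. The function $(\phi^{\meas}(\alpha)-\bar\alpha r)/\alpha$ attains its maximum on $(0,1]$. If it does so at $\alpha=1$, then $H_r^{\meas}=0<H_r$. Otherwise the strict inequality applies at the maximizer.
\end{proof}

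\begin{rem}
The loss in the Chernoff exponent is at most a factor of two. Indeed, $C$ equals the regularized test-measured divergence of order $1/2$ \cite[Sec.~III B]{MH}, so $C\le\overline D_{1/2}^{\meas}(\rho\|\sigma)=2\phi^{\meas}(1/2)\le2C^{\meas}$.
\end{rem}

\subsection{Analysis of relays over erasure channels}
\label{sec:erasure}

Fix $\lambda\in(0,+\infty)$. It is convenient to let a protocol start with a memory that is described by a PSD operator $A$ when the copies are $\rho$, and by $B$ when they are $\sigma$. We denote the resulting weights of events by $\Pr_0$ and $\Pr_1$; they are linear in $A$ and $B$, respectively. Let
\begin{align*}
V_n(A,B):=\inf\sum_{t=0}^ne^{-\lambda(n-t)}\big({\Pr}_0[g_t=1]+{\Pr}_1[g_t=0]\big),\qquad V_n:=V_n(1,1),
\end{align*}
where the infimum is over online tests. The term $t=0$ gives $V_n\ge e^{-n\lambda}$. Discarding the first copy gives
\begin{align}\label{shift}
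V_{n+1}\le e^{-(n+1)\lambda}+V_n\le2V_n.
\end{align}
Hence the exponent of $V_n$ can be computed along the multiples of any fixed integer.

\begin{lemma}\label{lemma:reduction}
For every classical-quantum channel $W$ with $\lambda(W)=\lambda$, we have $V_n\le e^{o(n)}\varepsilon_n(W)$. If $W$ is an erasure channel, then also $\varepsilon_n(W)\le V_n$.
\end{lemma}
\begin{proof}
Over an erasure channel, let the relay send $g_t$ at time $t$, and let the receiver adopt the last letter that was not erased. This gives the second assertion.

For the first, let $\delta_k$ be the minimum of $\chi$ over the pairs of output states of two input words of length $k$. We claim that $\delta_k\ge e^{-k\lambda-o(k)}$. By \cite{NSz}, the value of $\chi$ for two states is at least half of its value for their Nussbaum--Szko\l{}a distributions. These distributions are multiplicative under tensor products, and have the same Chernoff divergence as the states. In the classical case, $\chi$ is supermultiplicative under products. Grouping the positions according to the pair of input letters, and applying Chernoff's theorem to each group, proves the claim.

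Consider a relay and a receiver with error sum $\varepsilon$. Let $P_0,P_1$ be the two distributions of $x^t=(x_1,\ldots,x_t)$. Given $x^t$, the receiver's state under either hypothesis is the output of $x^t$ tensored with a mixture of outputs of words of length $n-t$. The properties of $\chi$ listed in Section \ref{sec:prelim} give
\begin{align*}
\varepsilon\ge\delta_{n-t}\sum_{x^t}\min\{P_0(x^t),P_1(x^t)\}.
\end{align*}
The last sum is the error sum of the maximum likelihood guess based on $x^t$. These guesses form an online test, so $V_n\le\varepsilon\sum_{k=0}^ne^{-k\lambda}/\delta_k\le e^{o(n)}\varepsilon$.
\end{proof}

In the next proof the witness for each block is chosen according to the preceding guess. This is analogous to the adaptive change of measure in \cite{Hayashi09}.

\begin{prop}\label{prop:optimality}
$\limsup_n-\frac1n\log V_n\le R(\lambda)$.
\end{prop}
\begin{proof}
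Since $V_n\ge e^{-n\lambda}$, it suffices to bound the exponent by any $E>\max_\triangle\min\{\phi,G_\lambda\}$. We first show that there are $\tau\in[0,1]$ and $v,u,u'\in\Gamma$ such that, in every coordinate,
\begin{align}\label{fork}
\bar\tau\,(v_1,v_2,v_0,v_0,v_0,v_0)+\tau\,(u_1,u_2',u_0,u_0',u_1+\lambda,u_2'+\lambda)<(E,E,2E,2E,2E,2E).
\end{align}
The possible left sides form the convex hull of the union of two convex sets. If \eqref{fork} has no solution, then the separation theorem gives a non-zero vector $(\mu_1,\mu_2,\nu_1,\nu_2,\pi_1,\pi_2)\ge0$ whose inner product with every left side is at least its inner product with the right side. Put $\nu:=\nu_1+\nu_2+\pi_1+\pi_2$, and normalize the vector by $\mu_1+\mu_2+2\nu=1$. The inner product with the right side is then $E$. Let $\alpha:=\mu_1+\nu$ and $z:=1-\nu$.

Taking $\tau=0$ and using Lemma \ref{lemma:support}, we get $E\le\phi(\alpha,z)$. Taking $\tau=1$ and applying the lemma to $u$ and $u'$ separately, we get
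\begin{align*}
E\le w_1\phi^{\meas}(\beta_1)+w_2\phi^{\meas}(\beta_2)+(\pi_1+\pi_2)\lambda.
\end{align*}
Here $w_i:=\mu_i+\pi_i+2\nu_i$, $\beta_1:=1-\nu_1/w_1\ge1/2$ and $\beta_2:=\nu_2/w_2\le1/2$, and terms with $w_i=0$ are omitted. We have $w_1+w_2+\pi_1+\pi_2=1$ and
\begin{align*}
(\alpha,z)=w_1(\beta_1,\beta_1)+w_2(\beta_2,\bar\beta_2)+\pi_1(0,0)+\pi_2(1,0).
\end{align*}
Hence $E\le G_\lambda(\alpha,z)$ as well, contrary to the choice of $E$.

Thus \eqref{fork} has a solution. We may assume that $v,u,u'$ have witnesses $Y,Z,Z'$ on $\hil^{\otimes m}$, that every inequality in \eqref{fork} holds with a margin $\eta>0$, and that $m\eta>2\log2$. Let $n=Lm$ and $k:=\lfloor\bar\tau L\rfloor$, and suppose that $V_n<e^{-nE}$. Then there is an online test whose error sum at time $jm$ is at most $e^{-nE+\lambda m(L-j)}$ for every $j\le L$.

Let $h=(h_k,\ldots,h_L)$ list its guesses at the times $km,\ldots,Lm$, and let $M_h$ be the operator of this event. Put
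\begin{align*}
Z_h:=Y^{\otimes k}\otimes Z_{[h_k]}\otimes\cdots\otimes Z_{[h_{L-1}]},\qquad Z_{[1]}:=Z,\quad Z_{[0]}:=Z'.
\end{align*}
Summing successively over $h_L,h_{L-1},\ldots,h_k$, and using \eqref{causal} and the fact that witnesses have trace one, we obtain
\begin{align}\label{total}
\sum_h\Tr M_hZ_h=1.
\end{align}

We bound each term, with $m$ fixed and $L\to+\infty$. If $h$ consists of ones, then \eqref{CS} and the first coordinate of \eqref{fork} give
\begin{align*}
|\Tr M_hZ_h|^2\le e^{-nE+mkv_1+m(L-k)u_1}\le e^{-n\eta+O(1)}.
\end{align*}
If $h$ consists of zeros, the second coordinate gives the same bound.

Suppose next that $h_L=1$, and that $j$ is the last index with $h_j=0$. Then the last $L-j-1$ factors of $Z_h$ are equal to $Z$. Also $M_h\le F\otimes I$, where $F$ is the operator of the event $\{g_{jm}=0\}$, regarded as acting on the first $j+1$ blocks. By \eqref{CS mixed},
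\begin{align*}
\log|\Tr M_hZ_h|^2
&\le-2nE+\lambda m(L-j)+mkv_0+m(j+1-k)\max\{u_0,u_0'\}+m(L-j-1)u_1\\
&\le-2nE+mkv_0+m(L-k)\max\{u_0,u_0',u_1+\lambda\}+\lambda m\\
&\le-n\eta+O(1),
\end{align*}
where the last step uses coordinates three to five of \eqref{fork}. The non-constant histories with $h_L=0$ are treated in the same way, with the second bound in \eqref{CS mixed} and coordinates three, four and six.

Now \eqref{total} gives $1\le2^{L+1}e^{-Lm\eta/2+O(1)}$, which is false for large $L$. Hence $V_{Lm}\ge e^{-LmE}$ for all large $L$, and \eqref{shift} completes the proof.
\end{proof}

For attainability we need the following lemma, which is proved in Appendix \ref{sec:qubit}.

\begin{lemma}\label{lemma:step}
Let $(\alpha,z)\in\triangle$ and $0<E<\phi(\alpha,z)$. There is an $m$ such that for all PSD operators $A,B$ on $\bC^2$ there are finitely many operators $K_x:\bC^2\otimes\hil^{\otimes m}\to\bC^2$ with $\sum_xK_x^*K_x=I$ and
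\begin{align*}
\sum_xQ_{\alpha,z}\big(K_x(A\otimes\rho_m)K_x^*\,\big\|\,K_x(B\otimes\sigma_m)K_x^*\big)\le\frac16e^{-mE}Q_{\alpha,z}(A\|B).
\end{align*}
\end{lemma}

\begin{prop}\label{prop:attainability}
$\liminf_n-\frac1n\log V_n\ge R(\lambda)$.
\end{prop}
\begin{proof}
Using the test of Lemma \ref{lemma:blocks} at every time, we find for each $\beta\in[0,1]$ and $\eta>0$ a constant $K$ such that
\begin{align}\label{classical option}
V_n(p,q)\le Kp^\beta q^{\bar\beta}e^{-n(\min\{\lambda,\phi^{\meas}(\beta)\}-\eta)},\qquad n\ge0,\quad p,q\ge0.
\end{align}
This proves the assertion if $\lambda\le C^{\meas}$. Assume therefore that $\lambda>C^{\meas}$, so that the minimum in \eqref{classical option} is $\phi^{\meas}(\beta)$.

Fix $(\alpha,z)\in\triangle$ and $0<E<\min\{\lambda,\phi(\alpha,z),G_\lambda(\alpha,z)\}$; note that then $\alpha\in(0,1)$. Fix an optimal decomposition in \eqref{envelope}, and put $\eta:=G_\lambda(\alpha,z)-E$. Choose $K$ so that \eqref{classical option} holds with this $\eta$ for each $\beta=\alpha_i$ of the decomposition. Take $m$ from Lemma \ref{lemma:step}, and let
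\begin{align*}
c:=24me^{\lambda m}+4K,\qquad c':=4me^{\lambda m}+c/6,\qquad\text{so that}\quad 3c'+2K=c.
\end{align*}
We show by induction on $n=0,m,2m,\ldots$ that for all PSD operators $A,B$ on $\bC^2$,
\begin{align}\label{induction}
V_n(A,B)\le cU,\qquad\text{where}\quad U:=e^{-nE}Q_{\alpha,z}(A\|B).
\end{align}
Scalars are included, as multiples of a fixed rank one projection. Thus \eqref{induction} and \eqref{shift} imply the proposition. For $n=0$, \eqref{induction} follows from \eqref{ALT}, since $V_0=\chi$.

The function $V_n$ is increasing in both arguments. Since a protocol may begin with any instrument, it also satisfies
\begin{align}\label{instrument}
V_n(A,B)\le\sum_xV_n(K_xAK_x^*,K_xBK_x^*)\qquad\text{whenever}\quad\sum_xK_x^*K_x=I.
\end{align}
A protocol may also wait for $m$ copies while it repeats a constant guess. Hence
\begin{align}\label{wait}
V_n(A,B)\le me^{-\lambda(n-m)}\min\{\Tr A,\Tr B\}+V_{n-m}(A\otimes\rho_m,B\otimes\sigma_m).
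\end{align}
By \eqref{instrument}, Lemma \ref{lemma:step} and the induction hypothesis, the last term is at most $cU/6$.

Let $p\ge p'$ be the eigenvalues of $A$, and $q\ge q'$ those of $B$. We may assume that $p,q>0$, since otherwise $V_n(A,B)=0$. From \eqref{wait} we get
\begin{align}\label{wait bound}
V_n(A,B)\le c'U\qquad\text{if}\quad e^{-n\lambda}\min\{p,q\}\le U.
\end{align}
As $E<\lambda$, the condition in \eqref{wait bound} always holds for scalars. Therefore
\begin{align}\label{scalar}
V_n(x,y)\le c'e^{-nE}x^\alpha y^{\bar\alpha},\qquad x,y\ge0.
\end{align}

Let $\xi$ and $\zeta$ be unit eigenvectors of $A$ and $B$ for $p$ and $q$, and put $\theta:=|\inner{\xi}{\zeta}|^2$. Bounding $A^{\alpha/z}$ from below by $p^{\alpha/z}\diad{\xi}{\xi}$ or by $(p')^{\alpha/z}I$, and similarly for $B$, gives
\begin{align}\label{three terms}
Q_{\alpha,z}(A\|B)\ge\max\big\{p^\alpha q^{\bar\alpha}\theta^z,\ (p')^\alpha q^{\bar\alpha},\ p^\alpha(q')^{\bar\alpha}\big\}.
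\end{align}
The number $e^{-nE}p^\alpha q^{\bar\alpha}\theta^z$ is the geometric mean, with the weights $w_i$, of the numbers
\begin{align*}
p^{\alpha_i}q^{\bar\alpha_i}\theta^{z_i}e^{-n(f_\lambda(\alpha_i,z_i)-\eta)},
\end{align*}
where $\theta^0:=1$. Hence one of them is at most $U$. If its index has $z_i=0$, then \eqref{wait bound} applies and we are done. Otherwise, by symmetry, we may assume that $z_i=\alpha_i=:\beta$, so that
\begin{align}\label{commit}
(p\theta)^\beta q^{\bar\beta}e^{-n(\phi^{\meas}(\beta)-\eta)}\le U.
\end{align}

In this case we measure the qubit in the eigenbasis of $B$. The weights of the two outcomes are at most $(p\theta+p',q)$ and $(p,q')$. By \eqref{instrument},
\begin{align}\label{measure}
V_n(A,B)\le\max\{V_n(2p\theta,q),V_n(2p',q)\}+V_n(p,q').
\end{align}
Here $V_n(2p\theta,q)\le2KU$ by \eqref{classical option} and \eqref{commit}. Moreover, $V_n(2p',q)\le2c'U$ and $V_n(p,q')\le c'U$ by \eqref{scalar} and \eqref{three terms}. Thus $V_n(A,B)\le(3c'+2K)U=cU$.
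\end{proof}

\begin{thm}\label{thm:erasure}
For every classical-quantum channel $W$ with $0<\lambda(W)<+\infty$,
\begin{align*}
\limsup_{n\to+\infty}-\frac1n\log\varepsilon_n(W)\le R(\lambda(W)).
\end{align*}
If $W$ is an erasure channel, then the limit exists and equals $R(\lambda(W))$.
\end{thm}
\begin{proof}
Combine Lemma \ref{lemma:reduction} with Propositions \ref{prop:optimality} and \ref{prop:attainability}.
\end{proof}

\begin{cor}\label{cor:loss}
\begin{enumerate}
\item If $\lambda\le C^{\meas}$, then $R(\lambda)=\lambda$. If $\lambda>C^{\meas}$, then $C^{\meas}\le R(\lambda)\le(\lambda+C^{\meas})/2<\lambda$.
\item If $\rho$ and $\sigma$ commute, then $R(\lambda)=\min\{C,\lambda\}$. Otherwise $R(\lambda)<C$ for every $\lambda<+\infty$.
\item Let $\rho\sigma\ne\sigma\rho$, and let the second hop be identical to the first, i.e., $W_0=\rho$ and $W_1=\sigma$. Then
\begin{align*}
\limsup_{n\to+\infty}-\frac1n\log\varepsilon_n(W)\le\frac{C+C^{\meas}}2<C.
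\end{align*}
\end{enumerate}
\end{cor}
\begin{proof}
On the lower edges of $\triangle$ we have $G_\lambda\ge\phi=\phi^{\meas}$, so $R(\lambda)\ge\min\{\lambda,C^{\meas}\}$. In any decomposition in \eqref{envelope}, the lower edges carry a weight of at least $z\ge1/2$. This proves the first assertion.

By \eqref{ALT}, $R(\lambda)\le C$, and for commuting states $C^{\meas}=C$. For non-commuting states, $\phi(\alpha,z)\ge C$ forces $z=1$. But $G_\lambda(\alpha,1)=0$, since only $(0,1)$ and $(1,1)$ can occur in a decomposition of $(\alpha,1)$. This proves the second assertion.

The third follows from the first, Theorem \ref{thm:erasure} and Corollary \ref{cor:gap}, since $\lambda(W)=C$.
\end{proof}

\subsection{Analysis of relays over general classical channels}
\label{sec:dmc}

Over a general channel the receiver cannot tell which letters are reliable. We therefore use a relay that makes a single decision, at a random time. Let
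\begin{align*}
R_0(\lambda):=\max_{(\alpha,z)\in\triangle}\min\{\phi(\alpha,z),\,(1-z)\lambda\},
\end{align*}
which is the quantity in \eqref{intro2}.

\begin{lemma}\label{lemma:stopping}
Let $0<E<R_0(\lambda)$. There are $m$ and $c$ such that for every multiple $n$ of $m$, some sequential protocol stops at a time $\mathsf t\le n$ with a decision whose error sum is at most $ce^{-nE}$, and
\begin{align}\label{tails}
{\Pr}_i[\mathsf t=t]\le ce^{-nE+\lambda(n-t)},\qquad i=0,1,\quad t=0,\ldots,n.
\end{align}
\end{lemma}
\begin{proof}
For an initial memory $(A,B)$, let $S_n(A,B)$ be the infimum, over the protocols that stop by time $n$, of the error sum plus
\begin{align*}
\sum_{t=1}^ne^{-\lambda(n-t)}\big({\Pr}_0[\mathsf t\ge t]+{\Pr}_1[\mathsf t\ge t]\big).
\end{align*}
Since $E<\lambda$, \eqref{tails} is trivial for $t=0$. Hence it suffices to bound $S_n(1,1)$ by a constant times $e^{-nE}$.

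Choose $(\alpha,z)$ with $E<\min\{\phi(\alpha,z),(1-z)\lambda\}$. We repeat the induction for \eqref{induction} with $S_n$ in place of $V_n$, with $K=1$ and otherwise the same notation. The function $S_n$ is increasing, it satisfies \eqref{instrument}, and $S_0=\chi$. Stopping at once gives $S_n(x,y)\le\min\{x,y\}$. The inequality \eqref{wait} holds with $\Tr(A+B)$ in place of the minimum. Therefore $S_n(A,B)\le c'U$ whenever $e^{-n\lambda}\max\{p,q\}\le U$.

Since $z\ge\max\{\alpha,\bar\alpha\}$ and $E<(1-z)\lambda$, \eqref{three terms} gives
\begin{align*}
U\ge\big(\theta\min\{p,q\}\big)^z\big(e^{-n\lambda}\max\{p,q\}\big)^{1-z}.
\end{align*}
Thus in the remaining case $\theta\min\{p,q\}\le U$. For scalars $\theta=1$, and we stop at once; this proves \eqref{scalar} for $S_n$. For a general pair, say with $p\le q$, we use \eqref{measure} together with $S_n(2p\theta,q)\le2p\theta\le2U$. As before, $S_n(A,B)\le(3c'+2)U=cU$.
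\end{proof}

The code in the next proof expresses the confidence of the relay through nested words, as do the block codes of \cite{LS1}.

\begin{thm}\label{thm:dmc}
Let $W$ be a classical channel with $\lambda:=\lambda(W)\in(0,+\infty)$. Then $\liminf_n-\frac1n\log\varepsilon_n(W)\ge R_0(\lambda)$. If, moreover, $\lambda\ge\max\{D(\rho\|\sigma),D(\sigma\|\rho)\}$, then
\begin{align*}
\lim_{n\to+\infty}-\frac1n\log\varepsilon_n(W)=R(\lambda)=R_0(\lambda).
\end{align*}
\end{thm}
\begin{proof}
Choose two input letters, called $0$ and $1$, and $\gamma\in[0,1]$ such that $\sum_yW_0(y)^\gamma W_1(y)^{\bar\gamma}=e^{-\lambda}$, where the sum is over the common support. Let $0<E<R_0(\lambda)$, and take the protocol of Lemma \ref{lemma:stopping}. Leaving fewer than $m$ time steps unused, we may assume that $n$ is a multiple of $m$.

Let $\iota\in\{0,1\}^n$ be the word whose last $l$ letters contain $\lfloor\gamma l\rfloor$ ones, for every $l$. The relay sends the letters of $\iota$ up to time $\mathsf t$, and then repeats its decision. Denote the word sent by $x(t,g)$ when $\mathsf t=t$ and the decision is $g$.

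We have $x(t,0)\le\iota\le x(t',1)$ letter by letter, and the two outer words differ in at least $\gamma(n-t)+\bar\gamma(n-t')-1$ positions. Let $W_x$ denote the output distribution of a word $x$. By \eqref{tails},
\begin{align*}
\chi\big({\Pr}_0[\mathsf t=t]\,W_{x(t,0)}\,\big\|\,{\Pr}_1[\mathsf t=t']\,W_{x(t',1)}\big)
&\le{\Pr}_0[\mathsf t=t]^\gamma\,{\Pr}_1[\mathsf t=t']^{\bar\gamma}\,e^{-\lambda(\gamma(n-t)+\bar\gamma(n-t')-1)}\\
&\le ce^{\lambda}e^{-nE}.
\end{align*}
Wrong decisions of the relay contribute at most $ce^{-nE}$ to the receiver's error sum. For non-negative numbers, $\min\{\sum_ta_t,\sum_{t'}b_{t'}\}\le\sum_{t,t'}\min\{a_t,b_{t'}\}$. Hence
\begin{align*}
\varepsilon_n(W)\le c\big(1+(n+1)^2e^\lambda\big)e^{-nE},
\end{align*}
which proves the first assertion.

Under the additional assumption, \eqref{relentr} shows that $f_\lambda(\alpha,z)\le(1-z)\lambda$ on $\Sigma$. The right side is affine, so it also dominates $G_\lambda$. Thus $R(\lambda)\le R_0(\lambda)$, and Theorem \ref{thm:erasure} completes the proof.
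\end{proof}

\begin{ex}
Suppose that a unitary exchanges $\rho$ and $\sigma$, as is the case for two qubit states with the same spectrum. Then $\phi(\alpha,z)=\phi(\bar\alpha,z)$. By the three lines theorem for the Schatten $2z$-norm, $\phi$ is concave in $\alpha$, so $\alpha=1/2$ is optimal in $R_0$. Hence, for every classical channel with $D(\rho\|\sigma)\le\lambda<+\infty$, the optimal exponent is $(1-z)\lambda$, where $z\in[1/2,1)$ is the unique solution of
\begin{align*}
\Tr\big(\rho^{\frac1{4z}}\sigma^{\frac1{2z}}\rho^{\frac1{4z}}\big)^z=e^{-(1-z)\lambda}.
\end{align*}
Existence and uniqueness follow from \eqref{relentr} and the monotonicity of $\phi$ in $z$.
\end{ex}

\section{Conclusion}

For invertible states in finite dimension, the regularized measured R\'enyi divergences with $\alpha\in(0,1)$ give the direct exponents of compatible tests, in the same way as the Petz-type divergences do for unrestricted tests. The relay problem connects the two families. Over an erasure channel, the exponent of the channel is attained exactly when it is at most $C^{\meas}$. For non-commuting states the quantum Chernoff exponent is approached only as $\lambda\to+\infty$, and the values in between are described by the $(\alpha,z)$-divergences.

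We have not determined the exponent for a general classical channel with $\lambda(W)<\max\{D(\rho\|\sigma),D(\sigma\|\rho)\}$. There our results place it between $R_0(\lambda)$ and $R(\lambda)$, and already for commuting states it depends on more than $\lambda(W)$ \cite{LS2}. For channels with non-commuting outputs we have only proved the upper bound. Another open question is how the exponent of compatible tests varies between $C^{\meas}$ and $C$ when guesses are required only at a geometric sequence of times.

\appendix

\section{Reduction to a qubit}
\label{sec:qubit}

Here we prove Lemma \ref{lemma:step}. Hansen's inequality \cite{Hansen} states that $T^*X^cT\le(T^*XT)^c$ for a contraction $T$, a PSD operator $X$ and $c\in(0,1]$. Applying it to the contraction $\mu^{1/2}G^{-1/2}$ and the operator $G^{1/2}XG^{1/2}$, we get
\begin{align}\label{Hansen}
(G^{1/2}XG^{1/2})^c\le\mu^{c-1}G^{1/2}X^cG^{1/2}\qquad\text{if}\quad G\ge\mu I>0.
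\end{align}
The proof below starts by removing the overlaps between spectral subspaces of two operators. This idea is used, in a different form, in \cite{Li}.

\begin{lemma}\label{lemma:oneshot}
There is an absolute constant $c_0$ with the following property. Let $(\alpha,z)\in\triangle$ with $\alpha\in(0,1)$, and let $A,B$ be PSD operators on $\bC^N$. Then there are finitely many $K_x:\bC^N\to\bC^2$ with $\sum_xK_x^*K_x=I$ and
\begin{align*}
\sum_xQ_{\alpha,z}(K_xAK_x^*\|K_xBK_x^*)\le c_0N^{10}Q_{\alpha,z}(A\|B).
\end{align*}
\end{lemma}
\begin{proof}
Put $a:=\alpha/z$ and $b:=\bar\alpha/z$, so that $a,b\in(0,1]$ and $a+b\ge1$. Let $J(A,B):=\Tr A^aB^b$. Since $z\le1$, we have $J^z\le Q_{\alpha,z}$, and on $\bC^2$ also $Q_{\alpha,z}\le2J^z$. It is therefore enough to find at most $N^2+N$ operators $K_x$ with $\sum_xK_x^*K_x=I$ and
\begin{align*}
J_x:=J(K_xAK_x^*,K_xBK_x^*)\le\mathrm{const}\cdot N^8J(A,B).
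\end{align*}
If $J(A,B)=0$, then $A$ and $B$ have orthogonal supports, and we measure in a common eigenbasis. Otherwise, since $J$ is continuous and increasing, we may add a small multiple of $I$ to $A$ and $B$ at the cost of a factor of $2$. By scaling and symmetry we may thus assume that $A,B$ are invertible, $J(A,B)=1$ and $a\ge b$.

Let $(e_j)$ and $(f_k)$ be orthonormal eigenbases of $A$ and $B$, with decreasingly ordered eigenvalues $r_j$ and $s_k$. Put
\begin{align*}
\delta:=\frac1{100N^2},\qquad\Lambda:=\delta^{-2},\qquad\pi_{jk}:=r_j^as_k^b,\qquad g(v,w):=\inner{v}{Av}^a\inner{w}{Bw}^b.
\end{align*}

\emph{Two perturbed bases.} Fix $j$. Let $P$ be the projection onto the span of $e_1,\ldots,e_j$, and $P'$ the projection onto the span of the $f_k$ with $\pi_{jk}>\Lambda$. Then $1=J(A,B)\ge\Lambda\Tr PP'$, so $\|P'P\|\le\delta$. Define
\begin{align*}
v_j:=(I-P')\big(P(I-P')P\big)^{-1}e_j,
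\end{align*}
with the inverse taken on the range of $P$. We have $Pv_j=e_j$, $P'v_j=0$ and $\|v_j\|^2\le(1-\delta^2)^{-1}\le2$. Thus $v_j-e_j$ lies in the span of the $e_i$ with $i>j$, and its norm is at most $2\delta$. Moreover, $\inner{v_j}{Av_j}\le2r_j$ and $\inner{v_j}{Bv_j}^b\le2\Lambda/r_j^a$. Define $w_k$ from $f_k$ in the same way, with the roles of $(A,a)$ and $(B,b)$ exchanged. Then
\begin{align}\label{g bounds}
g(v_j,v_j)\le4\Lambda,\qquad g(w_k,w_k)\le4\Lambda,\qquad g(v_j,w_k)\le4\pi_{jk},\qquad g(w_k,v_j)\le4\Lambda^2/\pi_{jk}.
\end{align}

Let $V:=\sum_j\diad{v_j}{e_j}$ and $V':=\sum_k\diad{w_k}{f_k}$. By the triangular form of $V$, both $V-I$ and $A^{a/2}(V-I)A^{-a/2}$ have norm at most $2\delta\sqrt N\le1/2$. Hence $V^{-1}$ and $A^{a/2}V^{-1}A^{-a/2}$ have norm at most $2$. The same holds for $V'$ with $B^{b/2}$. For $Y:=V^{-1}(V'^{-1})^*$ we get $\|Y\|\le4$ and $\|A^{a/2}YB^{b/2}\|_2\le4\|A^{a/2}B^{b/2}\|_2=4$. With $y_{jk}:=\inner{e_j}{Yf_k}$, this yields
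\begin{align}\label{expansion}
I=\sum_{j,k}y_{jk}\diad{v_j}{w_k},\qquad|y_{jk}|\le4,\qquad|y_{jk}|^2\pi_{jk}\le16.
\end{align}

\emph{Outcomes of rank two.} For each pair with $\pi_{jk}>\Lambda$ we have $|y_{jk}|\le4\delta$. For such a pair, put
\begin{align*}
K_{jk}:=G^{1/2}L,\qquad
L\xi:=\begin{pmatrix}\inner{v_j}{\xi}\\ \inner{w_k}{\xi}\end{pmatrix},\qquad
G:=\begin{pmatrix}8\delta&y_{jk}\\ y_{jk}^*&8\delta\end{pmatrix}.
\end{align*}
Then $4\delta I\le G\le12\delta I$ and $\|K_{jk}\|^2\le48\delta$. A PSD $2\times2$ matrix is at most twice its diagonal. Using this for $LAL^*$ and $LBL^*$, together with \eqref{Hansen} and operator monotonicity, we get
\begin{align*}
J_{jk}&\le(4\delta)^{a+b-2}\Tr(LAL^*)^aG(LBL^*)^bG\\
&\le\frac1\delta\Big[64\delta^2\big(g(v_j,v_j)+g(w_k,w_k)\big)+|y_{jk}|^2\big(g(v_j,w_k)+g(w_k,v_j)\big)\Big]\le\frac{640}{\delta}.
\end{align*}
The last step uses \eqref{g bounds} and \eqref{expansion}.

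\emph{Outcomes of rank one.} The remainder $X:=I-\sum K_{jk}^*K_{jk}$ satisfies $X\ge I/2$. By \eqref{expansion},
\begin{align*}
X=\sum_{\pi_{jk}\le\Lambda}y_{jk}\diad{v_j}{w_k}
-\sum_{\pi_{jk}>\Lambda}\Big(8\delta\diad{v_j}{v_j}+8\delta\diad{w_k}{w_k}+y_{jk}^*\diad{w_k}{v_j}\Big).
\end{align*}
The absolute values of the coefficients sum to at most $4N^2$. By \eqref{g bounds}, every term $\diad{v}{w}$ here has $g(v,w)\le4\Lambda$. Let $c:=b/a\le1$. Jensen's inequality gives $\inner{w}{B^cw}\le2\inner{w}{Bw}^c$, so $\|A^{1/2}\diad{v}{w}B^{c/2}\|^2\le2(4\Lambda)^{1/a}$. Therefore
\begin{align*}
\|A^{1/2}XB^{c/2}\|^2\le32N^4(4\Lambda)^{1/a}.
\end{align*}
Let $(h_l)$ be an orthonormal eigenbasis of $B_X:=X^{1/2}BX^{1/2}$, and put $K_l:=\diad{0}{h_l}X^{1/2}$ with a fixed unit vector $|0\rangle\in\bC^2$. Then $\sum_lK_l^*K_l=X$, and by \eqref{Hansen},
\begin{align*}
J_l^{1/a}=\big\|A^{1/2}X^{1/2}B_X^{c/2}h_l\big\|^2\le\big\|A^{1/2}X^{1/2}B_X^cX^{1/2}A^{1/2}\big\|\le2\|A^{1/2}XB^{c/2}\|^2.
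\end{align*}
Hence $J_l\le256N^4\Lambda=\mathrm{const}\cdot N^8$. The operators $K_{jk}$ and $K_l$ together have the required properties.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:step}]
Since $\phi(\alpha,z)>0$, we have $\alpha\in(0,1)$. By Schur--Weyl duality, $\hil^{\otimes m}$ is an orthogonal direct sum of subspaces of dimension at most $(m+1)^{d(d-1)/2}$ that are invariant under both $\rho_m$ and $\sigma_m$. First measure which subspace is occupied, and then apply Lemma \ref{lemma:oneshot} to the corresponding block of the pair $(A\otimes\rho_m,B\otimes\sigma_m)$. By the additivity and multiplicativity of $Q_{\alpha,z}$, the sum in Lemma \ref{lemma:step} is at most
\begin{align*}
2^{10}c_0(m+1)^{5d(d-1)}e^{-m\phi(\alpha,z)}Q_{\alpha,z}(A\|B).
\end{align*}
As $E<\phi(\alpha,z)$, every sufficiently large $m$ has the required property.
\end{proof}

\end{document}
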